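\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}{\bar\kappa}

\title{\textbf{How Smooth Can an Adversary Be If It Finds Stationary Points?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how smoothly the max-player in $\min_x\max_y f(x,y)$ can respond to $x$ if her response must satisfy $\norm{\nabla_y f(x,y)}\le\epsilon$. Let $f$ have an $L$-Lipschitz gradient and initial gap $\Delta$. Gradient ascent meets the requirement with Lipschitz constant $\exp(O(L\Delta/\epsilon^2))$, and constants of this size enter the guarantees of Fiez, Jin, Netrapalli and Ratliff for smooth algorithmic adversaries. We show that this is optimal up to the constant in the exponent. There is a single objective on which every randomized response needs Lipschitz constant $\exp(\Omega(L\Delta/\epsilon^2))$, even if the adversary knows the objective and has unlimited computation. More precisely, for $x\in\R^d$ and $L\Delta/\epsilon^2\ge C\log d$, every $K$-Lipschitz response with $1\le K\le d$ succeeds on at most an $\exp(-\Omega(d/K))$ fraction of inputs. We also prove exponential lower bounds for responses of moderate norm that are only stable in distribution, and for ascending responses to bounded objectives with Lipschitz Hessian.
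\end{abstract}

\section{Introduction}
This paper concerns the max-player in a zero-sum game $\min_x\max_y f(x,y)$ that is nonconcave in $y$. Since exact maximization is out of reach in such games, Fiez, Jin, Netrapalli and Ratliff~\cite{fiez} replace it by a toolkit of algorithms $\cA_1,\dots,\cA_k$ whose outputs depend smoothly on $x$. The min-player can then descend $\max_i f(x,\cA_i(x))$, at a cost polynomial in the smoothness constants of the toolkit.

These constants can be very large. For $n$ steps of gradient ascent with step size $\eta$, the Lipschitz bound in~\cite{fiez} is $(1+\eta L)^n$, and the authors expect similar worst-case growth for other common optimizers. However, the max-player need not use a common optimizer. She could regularize, average many runs, or steer toward whichever saddle point moves least with $x$. A constant response is perfectly smooth, so some standard of performance has to be imposed. We impose a weak one and ask:
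\begin{center}
\emph{How small can the Lipschitz constant of an adversary be if it outputs an $\epsilon$-stationary point of $f(x,\cdot)$?}
\end{center}
One might expect a polynomial answer. Such points are found in $O(\tau)$ steps in any dimension, where $\tau=L\Delta/\epsilon^2$. Each of them also stays $2\epsilon$-stationary when $x$ moves by $\epsilon/L$.

\textbf{This work} shows that the dimension-free answer is $\exp(\Theta(\tau))$. The lower bound holds for one fixed objective and for all Lipschitz maps, so it is a statement about the geometry of the set $\{(x,y):\norm{\nabla_y f(x,y)}\le\epsilon\}$. It involves no oracle model, and it does not ask the adversary to ascend or to avoid saddle points. For $x\in\R^d$, the optimal constant lies between $c\min\{d,e^{c\tau}\}$ and $\min\{48d\tau,16^\tau\}$. In particular, a problem that gradient ascent solves in $O(\log d)$ steps can force every solver to have Lipschitz constant $\Omega(d)$.

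Our second group of results shows that the obstruction survives two changes of model. It applies to discontinuous algorithms whose outputs have moderate norm and whose output distribution varies slowly. It also applies, with the bound $\exp(\Omega(1/\epsilon))$, to ascending adversaries when $f$ satisfies all the assumptions of~\cite{fiez} with constants equal to one.

\section{Related Work}
\textbf{Sensitivity of Unrolled Optimization.} The closest work is~\cite{fiez}, which proves upper bounds on the smoothness of gradient ascent and its accelerated variant. Exploding derivatives of unrolled dynamics are discussed in~\cite{metz}, and selections of critical points in nonconvex bilevel problems in~\cite{arbel}. Attia and Koren~\cite{attia} prove that Nesterov's method can be exponentially unstable on convex problems. Instability of a particular method leaves open whether another method does better.

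\textbf{Lower Bounds for Stable Algorithms.} Ahn et al.~\cite{ahn} determine the limits of reproducibility in convex optimization with inexact oracles. Kumabe and Yoshida~\cite{kumabe} study algorithms for graph problems that are Lipschitz in earth mover's distance. Huang and Sellke~\cite{huang} show that Lipschitz algorithms find \emph{stable local optima} of the Sherrington--Kirkpatrick model only with exponentially small probability. That task is believed to be computationally hard, whereas ours is easy. The proof of our Lemma~\ref{lem:unstable}(b) resembles their conditional obstruction, in that it uses the independence of an output from the perturbation of its input. We know of no earlier superpolynomial lower bound on the Lipschitz constant of arbitrary selections of approximate stationary points.

\textbf{Complexity of Finding Stationary Points.} Carmon, Duchi, Hinder and Sidford~\cite{carmon} prove that $\Omega(\tau)$ queries are necessary. We use a version of their chain function. Bernasconi et al.~\cite{bernasconi} prove an exponential query lower bound for min-max optimization. Query bounds work by hiding the objective, so they do not constrain an adversary who knows it. We also use random Fourier features~\cite{rahimi} and, in Proposition~\ref{prop:smooth}, the device of a rising ridge, familiar from lower bounds for local search~\cite{hubacek}.

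\section{Preliminaries}
In this section we fix the model. Norms are Euclidean or operator norms. We write $a\lesssim b$ or $a=O(b)$ when the implied constant is absolute. Unless stated otherwise, objectives satisfy the following assumption.

\begin{assumption}\label{ass}
The function $f:\R^d\times\R^{d_2}\to\R$ has an $L$-Lipschitz gradient, jointly in $(x,y)$, and $\sup_y f(x,y)-f(x,0)\le\Delta$ for every $x$.
\end{assumption}

We call $y$ \emph{$\epsilon$-stationary for $x$} if $\norm{\nabla_y f(x,y)}\le\epsilon$, and we put $\tau=L\Delta/\epsilon^2$. The next notion is from~\cite{fiez}.

\begin{definition}[Lipschitz algorithm]
An algorithm is a measurable map $\cA(x,z)\in\R^{d_2}$, where $z$ is a random seed. It is $K$-Lipschitz if $\cA(\cdot,z)$ is $K$-Lipschitz for every $z$.
\end{definition}

The map $\cA$ may depend on $f$ in any way.

\begin{definition}[Optimal Lipschitz constant]
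$K^*(d,\tau)$ is the infimum of those $K$ for which the following holds. For every $d_2$ and every $f$ satisfying Assumption~\ref{ass}, some $K$-Lipschitz algorithm outputs, for each $x$, an $\epsilon$-stationary point with probability at least $1/2$.
\end{definition}

By rescaling, $K^*$ depends on $L,\Delta,\epsilon$ only through $\tau$. We will need two standard facts; see~\cite[Theorem 10.31]{rw} for (a) and~\cite{davis} for (b).

\begin{lemma}\label{lem:moreau}
Let $h(p)=\max_{u\in\R^m}H(u;p)$. Suppose that $H$ and $\nabla_pH$ are continuous, that each $\nabla_pH(u;\cdot)$ is $\Lambda$-Lipschitz, and that the sets $U(p)$ of maximizers are nonempty and locally uniformly bounded. Then:
\begin{enumerate}
\item[(a)] $h$ is $\Lambda$-weakly convex and $\partial h(p)=\operatorname{conv}\{\nabla_pH(u;p):u\in U(p)\}$.
\item[(b)] For $\lambda=1/(2\Lambda)$, the Moreau envelope $h_\lambda(p)=\min_{p'}\{h(p')+\norm{p-p'}^2/(2\lambda)\}$ has an $O(\Lambda)$-Lipschitz gradient, and $\nabla h_\lambda(p)\in\partial h(p-\lambda\nabla h_\lambda(p))$.
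\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:results}
In this section we state the lower bound and its sharpness, followed by two extensions. The hard objectives are described in Section~\ref{sec:construction}, and all proofs are in the appendices.

\subsection{A lower bound for every Lipschitz algorithm}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds whenever $d\ge2$ and $\tau\ge C\log d$. There are an objective $f$ satisfying Assumption~\ref{ass}, with $d_2=O(d^7)$, and a probability distribution $\mu$ on $\R^d$, such that every $K$-Lipschitz map $\cA:\R^d\to\R^{d_2}$ with $1\le K\le d$ satisfies
\[
\Pr_{x\sim\mu}\big[\cA(x)\text{ is $\epsilon$-stationary for }x\big]\le\exp\Big(-\frac{d}{500K}\Big).
\]
\end{theorem}

Averaging over the seed gives the same bound for randomized algorithms. For a toolkit of $k$ algorithms, the probability that any of them succeeds is at most $k\exp(-d/(500K))$. Taking $d=\lfloor e^{\tau/C}\rfloor$, a successful toolkit must either contain an algorithm with Lipschitz constant above $\sqrt d=e^{\Omega(\tau)}$, or have size doubly exponential in $\tau$.

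\subsection{The optimal Lipschitz constant}
\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and $\tau$,
\[
c\min\{d,e^{c\tau}\}\le K^*(d,\tau)\le\min\{48d\tau,16^\tau\}.
\]
In particular, $\sup_d K^*(d,\tau)=\exp(\Theta(L\Delta/\epsilon^2))$.
\end{theorem}

The new part is the lower bound. The bound $16^\tau$ is the estimate of~\cite{fiez} for gradient ascent, combined with a random stopping time. The bound $48d\tau$ is a standard use of random partitions, as in Lipschitz extension~\cite{leenaor}. It shows that the exponential regime requires exponentially large dimension.

\subsection{Algorithms that are stable only in distribution}
An algorithm may be discontinuous for every seed and still have an output distribution $P_x$ that varies slowly with $x$. The next theorem makes no continuity assumption.

\begin{theorem}\label{thm:dist}
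Let $f$ and $\mu$ be as in Theorem~\ref{thm:main}. There is a length $\ell=\Theta(\epsilon/L)$ such that, for each $\delta\in[1/d,1/20]$, some random pair $(x,x')$ with marginals $\mu$ and $\norm{x-x'}\le\delta\ell$ has the following property. Let $(P_x)$ be any Markov kernel. Conditionally on $(x,x')$, draw $(y,y')$ from any coupling of $P_x$ and $P_{x'}$. Then for every $R\ge1$,
\[
\Pr\left[\begin{array}{c}y,y'\text{ are $\epsilon$-stationary for }x,x'\text{ respectively},\\ \norm y,\norm{y'}\le R\ell,\quad\norm{y-y'}\le\ell/20\end{array}\right]\le2\exp\Big(-\frac{d\delta^2}{400R^2}\Big).
\]
\end{theorem}

Suppose that for every $x$ an algorithm returns, with probability at least $3/4$, an $\epsilon$-stationary point of norm at most $R\ell$, where $1\le R\le\sqrt d/600$. Take $\delta=30R/\sqrt d$. Then $\norm{y-y'}>\ell/20$ with probability at least $1/4$, under every coupling. So the Lipschitz constant of $x\mapsto P_x$ in Wasserstein-1 distance is at least $\sqrt d/(2400R)$. For $d=\lfloor e^{\tau/C}\rfloor$ this is $e^{\Omega(\tau)}$ whenever $R=e^{o(\tau)}$. For comparison, $O(\tau)$ steps of gradient ascent have $R=O(\tau)$.

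\subsection{Bounded objectives with Lipschitz Hessian}
Fiez et al.\ also assume that $f$ is bounded, Lipschitz and Hessian Lipschitz. Our objective in this class has flat regions. We exclude them by asking the adversary to do at least as well as the point $y=0$, as gradient ascent from $0$ does.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $c>0$ with the following property. For every $d\ge2$ there is a $C^\infty$ objective $f$, with $d_2=O(d^7)$, such that $|f|$ and the norms of the first three derivatives of $f$ are at most $1$, and such that the conclusions of Theorems~\ref{thm:main} and~\ref{thm:dist} hold with $\ell=1$ when ``$\epsilon$-stationary'' is replaced by
\[
\norm{\nabla_y f(x,y)}\le c/\log d\quad\text{and}\quad f(x,y)\ge f(x,0).
\]
\end{theorem}

Thus accuracy $\epsilon$ can force Lipschitz constant $\exp(\Omega(1/\epsilon))$ in this class. The iteration bound of~\cite[Theorem 1]{fiez} is at least the adversary's Lipschitz constant. No choice of ascending adversary that reaches $\epsilon$-stationary points can therefore make that bound both polynomial and dimension-free.

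\section{Construction of Hard Objectives}\label{sec:construction}
In this section we describe a property of responses, called locking, that forces a large Lipschitz constant. We then give objectives whose approximate stationary points are locked. Put
\[
m=\lfloor d/2\rfloor\ge d/3,\qquad T=\lceil\log_2(1000m^2)\rceil,\qquad r=4T.
\]
If $d$ is odd, the last coordinate of $x$ is unused. A function on $\R^m$ is \emph{periodic} if it has period $2\pi r$ in each coordinate. The min-player's inputs lie on the torus $\cT=\iota(\R^m)\subset\R^{2m}$, where
\[
\iota(\theta)=\big(r\cos(\theta_i/r),\,r\sin(\theta_i/r)\big)_{i\le m}.
\]
The map $\iota$ is periodic and $1$-Lipschitz. ``Uniform $\theta$'' means uniform on $[0,2\pi r)^m$.

\subsection{Locked responses}\label{sec:lock}
We use features that identify a point of the torus at resolution $2^{-t}$.

\begin{lemma}\label{lem:features}
There are $N=O(m^6)$ and smooth periodic maps $\kappa_1,\dots,\kappa_T$ from $\R^m$ to the unit sphere of $\R^{2N}$ such that $\norm{D^k\kappa_t}\lesssim2^{kt}$ for $k=1,2,3$, and, whenever $\norm{u-u'}\le r$,
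\begin{equation}\label{eq:feat}
\tfrac12\min\{1,2^t\norm{u-u'}\}\le\norm{\kappa_t(u)-\kappa_t(u')}\le2\min\{1,2^t\norm{u-u'}\}.
\end{equation}
\end{lemma}

A response $y$ consists of a shift $w\in\R^m$, blocks $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_t\in\R^{2N}$, and possibly one further coordinate.

\begin{definition}[Locking]
A pair $(v,\xi)$ is \emph{locked} if there are $u\in\R^m$ and $a\ge1/2$ with $\norm{u-v}<1$ and $\norm{\xi_T-a\kappa_T(u)}<1/20$. We call $u$ a \emph{witness}. A response $y$ is \emph{locked at $\theta$} if $(\theta+w,\xi)$ is locked.
\end{definition}

A slowly varying locked response must hold its witness almost still, because $\kappa_T$ oscillates rapidly. So $w$ has to move against $\theta$. It cannot keep doing so, since it must return to its initial value when $\theta$ goes around the torus. The next lemma shows that in high dimension even a constant failure probability does not resolve this conflict.

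\begin{lemma}\label{lem:unstable}
Let $\theta$ be uniform.
\begin{enumerate}
\item[(a)] If $y(\cdot)$ is periodic and $K$-Lipschitz, with $1\le K\le d$, then $y(\theta)$ is locked at $\theta$ with probability at most $\exp(-d/(500K))$.
\item[(b)] Let $\delta\in[1/d,1/20]$ and $R\ge1$. Let $\theta'=\theta+z$, with $z$ independent and uniform on $\{\pm\delta/\sqrt m\}^m$. Suppose that, given $(\theta,z)$, the responses $y,y'$ have laws $P_\theta,P_{\theta'}$ for a periodic kernel $P$. The probability that they are locked at $\theta,\theta'$, have norm at most $R$, and satisfy $\norm{y-y'}\le1/20$ is at most $2\exp(-d\delta^2/(400R^2))$.
\end{enumerate}
\end{lemma}

\subsection{A potential whose approximate critical points are locked}\label{sec:potential}
The main difficulty is to enforce locking with curvature $O(1)$ and gap $O(T)$, although $\kappa_T$ varies on the scale $2^{-T}$. Every other approximate critical point, including every saddle point, has to be excluded.

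Let $\psi(a)=\int_0^a\min\{1,\max\{0,s\}\}\,ds$ and $\beta(a)=1/(1+e^{-a})$. Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. With the convention $a_0=1$, define a chain in the style of~\cite{carmon},
\[
\Gamma(a_1,\dots,a_T)=\sum_{t=1}^T\alpha(a_{t-1})\beta(a_t).
\]
Write $a_t(u)=\ip{\xi_t}{\kappa_t(u)}$. For a small absolute constant $c_0$, put
\begin{equation}\label{eq:H}
H(u;v,\xi)=-\tfrac12\norm{u-v}^2-\tfrac12\norm\xi^2+\sum_{t=1}^T\psi(a_t(u))+c_0\Gamma(a(u)),\qquad h(v,\xi)=\max_{u\in\R^m}H(u;v,\xi).
\end{equation}
For fixed $u$, the map $\xi\mapsto a(u)$ is linear with norm $1$, and $\nabla^2\Gamma$ is tridiagonal with bounded entries. Hence Lemma~\ref{lem:moreau} applies with an absolute constant $\Lambda\ge1$. All the rapid oscillation is in the variable $u$, which has been maximized out. The function $h$ is periodic in $v$.

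\begin{lemma}\label{lem:core}
There are absolute constants $c_0,\epsilon_0\in(0,1/50]$ with the following property. If $\partial h(v,\xi)$ contains a vector of norm at most $\epsilon_0$, then $\norm{\xi_T}\ge1/2$, and some $u$ satisfies $\norm{u-v}\le1/50$ and $\big\|\xi_T-\norm{\xi_T}\kappa_T(u)\big\|\le1/50$.
\end{lemma}

The danger is that several maximizers in~\eqref{eq:H} exert forces that cancel. The proof shows that if they were spread out, a suitable average of them would have a larger value of $H$. They therefore push in nearly the same direction, and the chain switches on the blocks $\xi_t$ one after another.

\subsection{The objectives}\label{sec:obj}
\begin{proposition}\label{prop:sharp}
There is an objective $f_1$ satisfying Assumption~\ref{ass} with $\Delta=T$ and $L=L_0$, an absolute constant, such that for every $\theta$, every $\epsilon_0$-stationary point for $\iota(\theta)$ is locked at $\theta$.
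\end{proposition}

\begin{proposition}\label{prop:smooth}
There are a $C^\infty$ objective $f_2$, whose values and first three derivatives are $O(1)$, and an absolute constant $c_1>0$ with the following property. If $x=\iota(\theta)$, $\norm{\nabla_yf_2(x,y)}\le c_1/T$ and $f_2(x,y)\ge f_2(x,0)$, then $y$ is locked at $\theta$.
\end{proposition}

In both cases $d_2\le m+2NT+1=O(d^7)$.

\section{Conclusion}
We showed that the exponential sensitivity of gradient ascent can be forced by the set of approximate stationary points itself, and that $\exp(\Theta(L\Delta/\epsilon^2))$ is the best dimension-free Lipschitz constant for any adversary. The results concern the smoothness of responses. They do not bound the running time of the min-player. Three questions remain open: the correct exponent for objectives with Lipschitz Hessian, whether the ascent condition can be dropped from Theorem~\ref{thm:smooth}, and whether some objective makes the norm restriction in Theorem~\ref{thm:dist} unnecessary.

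\appendix

\section{Proofs of Results in Section~\ref{sec:results}}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:dist}]
Put $\ell=L_0\epsilon/(\epsilon_0L)$ and $f(x,y)=(L\ell^2/L_0)f_1(x/\ell,y/\ell)$. Let $\mu$ be the law of $\ell\iota(\theta)$ for uniform $\theta$. Then $\nabla f$ is $L$-Lipschitz. The gap is at most $TL_0\epsilon^2/(\epsilon_0^2L)$, which is at most $\Delta$ when $\tau\ge C\log d$. If $y$ is $\epsilon$-stationary for $\ell\iota(\theta)$, then $y/\ell$ is locked at $\theta$ by Proposition~\ref{prop:sharp}. Theorem~\ref{thm:main} follows from Lemma~\ref{lem:unstable}(a), applied to $\theta\mapsto\cA(\ell\iota(\theta))/\ell$. Theorem~\ref{thm:dist} follows from Lemma~\ref{lem:unstable}(b), with $x=\ell\iota(\theta)$ and $x'=\ell\iota(\theta')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textbf{Lower bound.} Apply Theorem~\ref{thm:main} in dimension $d'=\min\{d,\lfloor e^{\tau/C}\rfloor\}$, leaving the other coordinates unused. If $d'\ge500$, a $(d'/500)$-Lipschitz algorithm succeeds with probability at most $1/e<1/2$ on average over $x$. Hence $K^*\ge d'/500$.

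\textbf{The bound $16^\tau$.} Run $y_{t+1}=y_t+\nabla_yf(x,y_t)/L$ from $y_0=0$. Each step gains at least $\norm{\nabla_yf(x,y_t)}^2/(2L)$, so at most $2\tau$ iterates fail to be $\epsilon$-stationary. Output $y_t$ for a uniform integer $0\le t<\lceil4\tau\rceil$. The Lipschitz constants $K_t$ of $y_t(\cdot)$ satisfy $K_0=0$ and $K_{t+1}\le2K_t+1$, so $K_t\le2^t\le16^\tau$.

\textbf{The bound $48d\tau$.} By Rogers~\cite{rogers}, $\R^d$ contains a lattice whose covering radius is at most three times its packing radius. Scale it so that its Voronoi cell $V$ lies between the balls of radii $\epsilon/(6L)$ and $\epsilon/(2L)$, and translate it uniformly at random. For a point $p$ of the translate, let $y(p)$ be the first $(\epsilon/2)$-stationary iterate of gradient ascent on $f(p,\cdot)$. Each earlier step gains at least $\epsilon/4$ times its length, so $\norm{y(p)}\le4\Delta/\epsilon$. For $x\in p+V$, output
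\[
\min\{1,\,2d(1-\norm{x-p}_V)\}\,y(p),
\]
where $\norm\cdot_V$ is the norm with unit ball $V$. This map vanishes on cell boundaries and has Lipschitz constant at most $2d\cdot(6L/\epsilon)\cdot(4\Delta/\epsilon)=48d\tau$. For each $x$, with probability at least $(1-1/(2d))^d\ge1/2$, it equals $y(p)$, which is $\epsilon$-stationary for $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Multiply $f_2$ by a small absolute constant, and let $\mu$ be the law of $\iota(\theta)$. Since $T\lesssim\log d$, Proposition~\ref{prop:smooth} and Lemma~\ref{lem:unstable} give the result.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:lock}}
\begin{proof}[Proof of Lemma~\ref{lem:features}]
Fix $t$. Let $\phi\in\R^m$ have independent coordinates, each equal to $1/r$ times a sum of $4^tr^2$ independent signs. For independent copies $\phi_1,\dots,\phi_N$, put
\[
\kappa_t(u)=N^{-1/2}\big(e^{i\ip{\phi_j}{u}}\big)_{j\le N}\in\mathbb C^N=\R^{2N}.
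\]
This map is smooth, periodic and of unit norm, and $\norm{\kappa_t(u)-\kappa_t(u')}$ depends only on $z=u-u'$.

In every unit direction, $2^{-t}\phi$ has second moment $1$, fourth moment at most $3$ and sixth moment at most $15$. For $k\in\{2,4,6\}$, its empirical moment tensor of order $k$ has expected squared Frobenius error at most $\E\norm{2^{-t}\phi}^{2k}/N\lesssim m^6/N$. Let $N$ be a large constant times $m^6$. With probability at least $3/4$, all three errors are at most $1/10$. On this event the identity $\norm{D^k\kappa_t[z,\dots,z]}^2=N^{-1}\sum_j\ip{\phi_j}{z}^{2k}$ gives the derivative bounds and the upper bound in~\eqref{eq:feat}. If $\rho=2^t\norm z\le1$, then $2(1-\cos s)\ge s^2-s^4/12$ gives
\[
\norm{\kappa_t(z)-\kappa_t(0)}^2\ge0.9\rho^2-3.1\rho^4/12\ge\rho^2/4.
\]

If $2^{-t}\le\norm z\le r$, then $\E\cos\ip\phi z=\prod_i\cos(z_i/r)^{4^tr^2}\le e^{-4^t\norm z^2/2}\le e^{-1/2}$. So the expected squared distance exceeds $0.78$. This annulus has a $(2^{-t}/10)$-net of size $e^{O(mT)}$. By Hoeffding's inequality, with probability at least $3/4$ the distance is at least $0.7$ at every net point. Fix an outcome on which both events hold. The upper bound in~\eqref{eq:feat} then gives distance at least $0.5$ on the whole annulus.
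\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unstable}]
Witnesses form an open set. If $y$ is locked at $\theta$, let its \emph{offset} $o$ be the first vector, in a fixed enumeration of $\mathbb Q^m$, for which $\theta+o$ is a witness. The offset is a measurable function of $(\theta,y)$, it is periodic in $\theta$, and $\norm{o-w}<1$. We claim that locked responses satisfy
\begin{equation}\label{eq:rigid}
\norm{\theta-\theta'}\le\tfrac1{20},\ \ \norm{y-y'}\le\tfrac1{20}\quad\Longrightarrow\quad\norm{(\theta+o)-(\theta'+o')}\le2^{-T}.
\end{equation}
Indeed, the witnesses $u=\theta+o$ and $u'=\theta'+o'$ are within distance $3\le r$ of each other, and $\norm{a\kappa_T(u)-a'\kappa_T(u')}\le3/20$ for some $a,a'\ge1/2$. For unit vectors, $\norm{a\kappa-a'\kappa'}^2=(a-a')^2+aa'\norm{\kappa-\kappa'}^2$. Hence $\norm{\kappa_T(u)-\kappa_T(u')}\le3/10$, and~\eqref{eq:feat} gives~\eqref{eq:rigid}.

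\textbf{Part (a).} Choose $\eta\in[1/(480m^2),1/(240m^2)]$ such that $2\pi r/\eta$ is an integer. Then $2^{-T}\le\eta/2$. Fix a translate of the grid $\eta\mathbb Z^m$, and let $S$ be the set of its points $\theta$ at which $y(\theta)$ is locked. On $S$ define
\[
\Psi(\theta)=\theta-\gamma\,o(\theta),\qquad\gamma=1/(82K).
\]
Let $\theta\ne\theta'$ be in $S$. If $\norm{\theta-\theta'}\le1/(20K)$, then~\eqref{eq:rigid} gives
\[
\norm{\Psi(\theta)-\Psi(\theta')}_\infty\ge(1+\gamma)\norm{\theta-\theta'}_\infty-\gamma2^{-T}\ge(1+\gamma/2)\eta.
\]
Otherwise $\norm{o-o'}\le K\norm{\theta-\theta'}+2\le41K\norm{\theta-\theta'}$. Since $K\le3m$, this gives
\[
\norm{\Psi(\theta)-\Psi(\theta')}_\infty\ge\frac{\norm{\theta-\theta'}}{2\sqrt m}\ge\frac1{40K\sqrt m}\ge2\eta.
\]
So the open cubes of side $(1+\gamma/2)\eta$ centered at the points $\Psi(\theta)$ are disjoint. Since $\Psi$ commutes with translations by periods, we may compare volumes in $\R^m/2\pi r\mathbb Z^m$. The fraction of grid points in $S$ is then at most
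\[
(1+\gamma/2)^{-m}\le e^{-m/(165K)}\le e^{-d/(500K)}.
\]
Averaging over translates of the grid proves (a).

\textbf{Part (b).} Set $o=0$ unless $y$ is locked at $\theta$ and $\norm y\le R$, and do the same for $o'$. Then $\norm o,\norm{o'}\le2R$. On the event in question, \eqref{eq:rigid} gives $\norm{o-o'-z}\le2^{-T}\le\delta/2$, so $\ip{o-o'}z\ge\delta^2/2$. Hence $\ip oz\ge\delta^2/4$ or $\ip{o'}z\le-\delta^2/4$. Modulo periods, each of $\theta$ and $\theta'$ is separately independent of $z$. The assumption on the conditional laws then makes each of $o$ and $o'$ separately independent of $z$. By Hoeffding's inequality, each alternative has probability at most $\exp(-m\delta^2/(128R^2))\le\exp(-d\delta^2/(400R^2))$.
\end{proof}

\section{Proof of the Result in Section~\ref{sec:potential}}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
Put $c_0=\delta^2$, where $\delta$ is a small constant to be fixed in Step 5. Until then, implied constants do not depend on $\delta$. Within this proof write $\epsilon$ for $\epsilon_0$, which is fixed last.

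\textbf{Step 1: The stationarity conditions.} We have $\partial_t\Gamma(a)=\alpha(a_{t-1})\beta'(a_t)+\alpha'(a_t)\beta(a_{t+1})$, without the last term when $t=T$. Since $\alpha(0)=\alpha'(0)=0$,
\begin{equation}\label{eq:dG}
0\le\partial_t\Gamma(a)\lesssim\min\{1,\,|a_{t-1}|+|a_t|\}.
\end{equation}
Let $B_t(a)=\psi'(a_t)+c_0\partial_t\Gamma(a)$. For small $\delta$ it takes values in $[0,3/2]$, and it is an $O(1)$-Lipschitz function of $(a_{t-1},a_t,a_{t+1})$. Writing $b_t=B_t(a(u))$, we have
\begin{equation}\label{eq:gradH}
\nabla_vH=u-v,\qquad\nabla_{\xi_t}H=b_t\kappa_t(u)-\xi_t.
\end{equation}
By Lemma~\ref{lem:moreau}(a), there is a finitely supported random maximizer $u$ such that
\begin{equation}\label{eq:stat}
v=\E u+e_0,\qquad\xi_t=\E[b_t\kappa_t(u)]+e_t,\qquad\sum_{t=0}^T\norm{e_t}^2\le\epsilon^2.
\end{equation}
Put $s_t=\norm{\xi_t}$ and $s_0=1$. Then $|a_t(\cdot)|\le s_t\le2$. Comparing $H(u)$ with $H(v)$ gives $\frac12\norm{u-v}^2\le\frac32T+c_0T\le2T$. So the support of $u$ has diameter at most $4\sqrt T\le r$, and~\eqref{eq:feat} applies on it.

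For a random vector $Z$ write $\Var Z=\E\norm{Z-\E Z}^2$. Let $u'$ be an independent copy of $u$. For $t\ge1$ define
\[
\kb_t=\E\kappa_t(u),\qquad\omega_t=\Var\kappa_t(u)=1-\norm{\kb_t}^2,\qquad\sigma_t=\E\min\{1,4^t\norm{u-u'}^2\},
\]
and let $\omega_0=\Var u$. By~\eqref{eq:feat},
\begin{equation}\label{eq:omega}
\sigma_t/8\le\omega_t\le2\sigma_t,\qquad\text{and hence}\qquad\omega_t\lesssim\omega_{t-1}\quad(t\ge1).
\end{equation}
We measure the spread of the maximizers by
\[
q_t=s_t^2\omega_t,\qquad W=\sum_{t=0}^Tq_t,
\]
and set $q_{T+1}=0$. Steps 2--5 prove that $W\lesssim\epsilon^2$, with no dependence on $T$.

Let $\bar a=\E a(u)$ and $\bar b_t=\E b_t$. Since $\Var a_t(u)\le q_t$,
\begin{equation}\label{eq:varb}
\Var b_t\le\E(b_t-B_t(\bar a))^2\lesssim q_{t-1}+q_t+q_{t+1}.
\end{equation}
Applying Cauchy--Schwarz to the covariance of $b_t$ and $\kappa_t(u)$ in~\eqref{eq:stat}, we get
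\begin{equation}\label{eq:n}
\xi_t=\bar b_t\kb_t+n_t,\qquad\norm{n_t}^2\lesssim\omega_t(q_{t-1}+q_t+q_{t+1})+\norm{e_t}^2.
\end{equation}

Call a level $t\ge1$ \emph{coarse} if $\sigma_t\le\delta$, and \emph{fine} otherwise. The coarse levels form an initial segment $\{1,\dots,j\}$. If $j\ge1$, then $\Pr[\norm{u-u'}>2^{-j}]\le\delta$, so some ball $A$ of radius $2^{-j}$ contains $u$ with probability at least $1-\delta$. If there are no coarse levels, take $A=\R^m$. Our competitor is $u^*=\E[u\mid u\in A]$. For any vector function $Z$ of $u$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cond}
\norm{\E[Z\mid u\in A]-\E Z}^2\le\frac{\Pr[u\notin A]}{\Pr[u\in A]}\Var Z\le2\delta\Var Z.
\end{equation}
Finally, define the misalignment of a point $p\in\R^m$ at level $t$ by
\[
M_t(p)=\norm{\xi_t-s_t\kappa_t(p)}^2=2s_t(s_t-a_t(p)).
\]

\textbf{Step 2: The competitor is well aligned on coarse levels.} Let $t$ be coarse, so that $\omega_t\le2\delta$. Expand $\kappa_t$ to second order around $u^*$. The linear term has conditional mean zero, and $4^t\norm{u-u'}^2\le4$ when $u,u'\in A$. Therefore
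\[
\norm{\E[\kappa_t(u)\mid u\in A]-\kappa_t(u^*)}\lesssim4^t\,\E\big[\norm{u-u'}^2\mid u,u'\in A\big]\lesssim\sigma_t\lesssim\omega_t.
\]
Together with~\eqref{eq:cond}, this gives
\begin{equation}\label{eq:center}
\norm{\kb_t-\kappa_t(u^*)}^2\lesssim\delta\omega_t.
\end{equation}
Since $\norm{\kb_t}\ge1/2$, \eqref{eq:n} gives $0\le\bar b_t\le2(s_t+\norm{n_t})$. Hence $\norm{\xi_t-\bar b_t\kappa_t(u^*)}\lesssim\sqrt{\delta q_t}+\norm{n_t}$. The left side is at least $|s_t-\bar b_t|$, so $M_t(u^*)\lesssim\delta q_t+\norm{n_t}^2$. Using~\eqref{eq:n} again,
\begin{equation}\label{eq:coarse}
\sum_{t\text{ coarse}}\norm{n_t}^2\lesssim\delta W+\epsilon^2,\qquad\sum_{t\text{ coarse}}M_t(u^*)\lesssim\delta W+\epsilon^2.
\end{equation}

\textbf{Step 3: Fine levels are small.} Let $t$ be fine. By~\eqref{eq:omega}, both $\omega_t$ and $\omega_{t-1}$ are $\gtrsim\delta$. Thus
\begin{equation}\label{eq:fine0}
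s_{t-1}^2+s_t^2\lesssim(q_{t-1}+q_t)/\delta.
\end{equation}
For $|a|\le s_t$ we have $\psi'(a)a\le s_t(s_t+a)/2$. Also $\bar a_t\le s_t\norm{\kb_t}\le s_t(1-\omega_t/2)$. Take the inner product of~\eqref{eq:stat} with $\xi_t$ and use~\eqref{eq:dG}:
\[
s_t^2=\E[b_ta_t(u)]+\ip{e_t}{\xi_t}\le s_t^2(1-\omega_t/4)+O(c_0)(s_{t-1}+s_t)s_t+\norm{e_t}s_t.
\]
So $\delta s_t\lesssim c_0(s_{t-1}+s_t)+\norm{e_t}$. Square and sum, using~\eqref{eq:fine0} and $c_0=\delta^2$:
\begin{equation}\label{eq:fine}
\sum_{t\text{ fine}}M_t(u^*)\le4\sum_{t\text{ fine}}s_t^2\lesssim\delta W+\delta^{-2}\epsilon^2.
\end{equation}

\textbf{Step 4: The competitor loses little in the chain.} Write $a^*=a(u^*)$. Since $\norm{\nabla^2\Gamma}\lesssim1$, we have $\E\Gamma(a(u))\le\Gamma(\bar a)+O(W)$. By~\eqref{eq:dG}, applied on the segment from $\bar a$ to $a^*$,
\[
|\Gamma(\bar a)-\Gamma(a^*)|\lesssim\sum_{t=1}^T(s_{t-1}+s_t)\,|\bar a_t-a_t^*|.
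\]
For fine $t$, we have $|\bar a_t-a_t^*|\le2s_t$, so the summand is $O((q_{t-1}+q_t)/\delta)$ by~\eqref{eq:fine0}. For coarse $t$, \eqref{eq:center} gives
\[
2\ip{\kb_t}{\kb_t-\kappa_t(u^*)}=-\omega_t+\norm{\kb_t-\kappa_t(u^*)}^2=O(\omega_t).
\]
Together with~\eqref{eq:n}, this implies
\[
|\bar a_t-a_t^*|=|\ip{\xi_t}{\kb_t-\kappa_t(u^*)}|\lesssim\bar b_t\omega_t+\norm{n_t}\sqrt{\omega_t}\lesssim\sqrt{\omega_t}\,(\sqrt{q_t}+\norm{n_t}).
\]
By~\eqref{eq:omega}, $(s_{t-1}+s_t)\sqrt{\omega_t}\lesssim\sqrt{q_{t-1}}+\sqrt{q_t}$. So a coarse summand is $O(q_{t-1}+q_t+\norm{n_t}^2)$. Summing and using~\eqref{eq:coarse},
\begin{equation}\label{eq:chain}
c_0\big(\E\Gamma(a(u))-\Gamma(a^*)\big)\lesssim c_0(W/\delta+\epsilon^2)\le\delta W+\epsilon^2.
\end{equation}

\textbf{Step 5: The maximizers are concentrated.} For $0<s\le2$ we have $\psi(s)\ge3s^2/8$, $\psi(-s)=0$ and $\psi'(s)\le s$. By convexity, for $|a|\le s\le2$,
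\[
\tfrac3{16}s(s-a)\le\psi(s)-\psi(a)\le s(s-a).
\]
Thus $\psi(s_t)-\psi(a_t(p))$ lies between $\frac3{32}M_t(p)$ and $\frac12M_t(p)$. Since $u$ is always a maximizer, $\E H(u)\ge H(u^*)$. This gives
\[
\tfrac12\E\norm{u-v}^2+\tfrac3{32}\sum_t\E M_t(u)\le\tfrac12\norm{u^*-v}^2+\tfrac12\sum_tM_t(u^*)+c_0\big(\E\Gamma(a(u))-\Gamma(a^*)\big).
\]
A mean squared distance from a fixed point is at least the variance. So $\E\norm{u-v}^2\ge q_0$ and $\E M_t(u)\ge q_t$, and the left side is at least $\frac3{32}W$. By~\eqref{eq:stat} and~\eqref{eq:cond}, $\norm{u^*-v}^2\lesssim\delta q_0+\epsilon^2$. Combining this with~\eqref{eq:coarse}, \eqref{eq:fine} and~\eqref{eq:chain} yields
\[
W\lesssim\delta W+\delta^{-2}\epsilon^2.
\]
Now fix $\delta$, and with it $c_0$, to be a sufficiently small absolute constant. Then $W\lesssim\epsilon^2$.

\textbf{Step 6: The chain reaches the last level.} We prove by induction that $\bar a_t\ge1/2$, starting from $\bar a_0=1$. Suppose $\bar a_{t-1}\ge1/2$. Then $s_{t-1}\ge1/2$, so $\omega_t\lesssim\omega_{t-1}\le4W\lesssim\epsilon^2$. By~\eqref{eq:n}, $\norm{n_t}\lesssim\epsilon$. Using also~\eqref{eq:varb},
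\begin{equation}\label{eq:front}
\bar a_t=\ip{\xi_t}{\kb_t}=\bar b_t+O(\epsilon)=B_t(\bar a)+O(\epsilon).
\end{equation}
If $\bar a_t<1/2$, then $\psi'(\bar a_t)\ge\bar a_t$. Since $\alpha(\bar a_{t-1})=1$, this gives $B_t(\bar a)\ge\bar a_t+c_0\min_{[-2,2]}\beta'$, contradicting~\eqref{eq:front} when $\epsilon$ is a small enough absolute constant. The induction is complete.

In particular $s_T\ge\bar a_T\ge1/2$, and $s_T\le\bar b_T+\norm{n_T}\le\bar a_T+O(\epsilon)$. Hence
\[
\E\big[\norm{u-v}^2+M_T(u)\big]=\omega_0+\norm{e_0}^2+2s_T(s_T-\bar a_T)\lesssim\epsilon.
\]
For small $\epsilon$, some point of the support of $u$ satisfies both required inequalities.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:obj}}
Both proofs turn a periodic function into an objective in the same way. Write $x=(x_1,\dots,x_m)$ with $x_i\in\R^2$, so that $\operatorname{dist}(x,\cT)^2=\sum_i(\norm{x_i}-r)^2$. Put
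\[
\zeta(x)=1-\alpha\big(2\operatorname{dist}(x,\cT)^2/r^2\big),\qquad\theta_i(x)=r\arg x_i.
\]
Then $\zeta=1$ on $\cT$, and $\operatorname{dist}(x,\cT)\le r/2$ on the support of $\zeta$. For $g(v,\cdot)$ periodic in $v$, the function
\[
\widehat g(x,w,\cdot)=\zeta(x)\,g(\theta(x)+w,\cdot),
\]
extended by zero, does not depend on the branches of $\arg$. On the support of $\zeta$, each $\norm{x_i}$ lies in $[r/2,3r/2]$, and both $\theta$ and $\operatorname{dist}^2$ separate over the blocks $x_i$. This gives $\norm{D^k\theta}\lesssim r^{1-k}$ and $\norm{D^k\zeta}\lesssim r^{-k}$ there, for $k=1,2,3$. The chain rule yields two facts.
\begin{enumerate}
\item[(i)] If $|g|\lesssim r^2$, $\norm{\nabla g}\lesssim r$ and $\nabla g$ is $O(1)$-Lipschitz, then $\nabla\widehat g$ is $O(1)$-Lipschitz.
\item[(ii)] If $g$ is smooth, and its values and first three derivatives are $O(1)$, then the same holds for $\widehat g$.
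\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{Smoothing.} Let $h_\lambda$ be the envelope from Lemma~\ref{lem:moreau}(b), where $\lambda\le1/2$. It is periodic in $v$ and has an $O(1)$-Lipschitz gradient. From $-\norm\xi^2/2\le h\le T$ we get $-\norm\xi^2\le h_\lambda\le T$. If $\norm{\nabla h_\lambda(v,\xi)}\le\epsilon_0$, then Lemma~\ref{lem:core} applies at a point within distance $1/100$ of $(v,\xi)$, so $(v,\xi)$ is locked. Moreover, Lemma~\ref{lem:moreau} and~\eqref{eq:gradH} give $(1-\lambda)\nabla_\xi h_\lambda=b-\xi$ for some vector $b$ with $\norm b\le2\sqrt T$. Hence
\begin{equation}\label{eq:radial}
\ip{\nabla_\xi h_\lambda}{\xi/\norm\xi}\le-1\qquad\text{when }\norm\xi\ge3\sqrt T.
\end{equation}

\textbf{Truncation.} Choose a smooth $\chi$ that is the identity on $[-25T,\infty)$ and constant on $(-\infty,-50T]$, with $0\le\chi'\le1$ and $|\chi''|\lesssim1/T$. Put $g=\chi\circ h_\lambda$. Since $h_\lambda\le T$ has an $O(1)$-Lipschitz gradient, $\norm{\nabla h_\lambda}^2\lesssim T-h_\lambda$, which is $O(T)$ wherever $h_\lambda\ge-50T$. It follows that $|g|\lesssim T$, $\norm{\nabla g}\lesssim\sqrt T$, and $\nabla g$ is $O(1)$-Lipschitz. Choose a smooth convex $Q$ that vanishes on $[0,3\sqrt T]$, has slope $1$ on $[4\sqrt T,\infty)$, and satisfies $Q''\lesssim1$. For $y=(w,\xi)$ define
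\[
f_1(x,y)=\widehat g(x,w,\xi)-Q(\norm\xi).
\]
By (i), $\nabla f_1$ is $O(1)$-Lipschitz. Also $f_1\le T$ and $f_1(x,0)\ge0$, so the gap is at most $T$.

\textbf{Stationary points.} Let $x=\iota(\theta)$. Near every point with $\norm\xi\le4\sqrt T$ we have $g=h_\lambda$. If $3\sqrt T\le\norm\xi\le4\sqrt T$, the radial derivative of $f_1$ in $\xi$ is at most $-1$, by~\eqref{eq:radial} and $Q'\ge0$. If $\norm\xi\ge4\sqrt T$, it is at most $-1$ by~\eqref{eq:radial}, $\chi'\ge0$ and $Q'=1$. So an $\epsilon_0$-stationary point has $\norm\xi<3\sqrt T$. There $\nabla_yf_1(x,y)=\nabla h_\lambda(\theta+w,\xi)$, and $y$ is locked at $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Here $y=(w,s,\xi)$, with a scalar $s$ that acts as a clock. Define
\[
\Phi(u,s)=\Big(u,\ \big(\alpha(s-t+1)\kappa_t(u)\big)_{t\le T}\Big),\qquad\Omega(v,s,\xi)=\min_{u\in\R^m}\norm{(v,\xi)-\Phi(u,s)}^2.
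\]
The function $\Omega$ is continuous, and periodic in $v$.

\textbf{Smoothness of $\Omega$ near its zero set.} Let $\rho\le1/20$ be a small absolute constant. Fix $p_0=(v_0,s_0,\xi_0)$ with $\Omega(p_0)<\rho^2$, and let $j$ be $\lfloor s_0\rfloor$ clipped to $[0,T]$. For $|s-s_0|\le1/2$, the blocks $t\ge j+3$ of $\Phi$ vanish, and block $j$ equals $\kappa_j(u)$ if $j\ge1$. Change variables to $z=2^ju$. By Lemma~\ref{lem:features} and a geometric sum over the blocks, the derivatives of $\Phi$ in $(z,s)$ of orders $1,2,3$ are $O(1)$; derivatives involving $s$ affect at most one block. Furthermore,
\[
\norm{\Phi(z,s)-\Phi(z',s)}\ge\tfrac12\min\{1,\norm{z-z'}\}.
\]
To see this, use the first component if $j=0$ or $\norm{u-u'}\ge1$, and use block $j$ otherwise.

Let $z_0$ be a minimizer for $p_0$. For $p$ near $p_0$, every minimizer $z$ has $\norm{\Phi(z,s)-\Phi(z_0,s)}<2\rho$, so $\norm{z-z_0}<4\rho$. On this ball the residual $(v,\xi)-\Phi$ has norm $O(\rho)$. The Hessian in $z$ of its squared norm is therefore $2(D_z\Phi)^\top D_z\Phi+O(\rho)\succeq\frac14I$. So the minimizer $z(p)$ is unique. By the implicit function theorem it is smooth, with first and second derivatives $O(1)$. The gradient of $\Omega$ is the partial gradient in $p$ of the squared residual, evaluated at $z(p)$. Consequently, on $\{\Omega<\rho^2\}$, the function $\Omega$ is smooth, its first three derivatives are $O(1)$, and
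\begin{equation}\label{eq:clock}
|\partial_s\Omega|\lesssim2\sqrt\Omega=\norm{\nabla_{v,\xi}\Omega}.
\end{equation}

\textbf{The objective.} Let $\nu(a)=1-\alpha(a/\rho^2)$. Let $\varphi:\R\to[0,3T]$ be smooth and nondecreasing, with first three derivatives $O(1)$ and $\varphi(s)=T+s$ on $[-1,T]$. Put
\[
g(v,s,\xi)=\varphi(s)\,\nu(\Omega(v,s,\xi))/T,\qquad f_2=\widehat g.
\]
Since $\nu(\Omega)=0$ when $\Omega\ge\rho^2/2$, fact (ii) gives the required regularity.

Let $x=\iota(\theta)$. Then $f_2(x,0)=1$. Suppose $f_2(x,y)\ge1$ and $\norm{\nabla_yf_2(x,y)}\le c_1/T$. The first condition forces $s\ge0$ and $\nu(\Omega)\ge1/3$, so $\Omega<\rho^2$. By~\eqref{eq:clock},
\[
\partial_sg=\varphi'(s)\nu(\Omega)/T+O(\norm{\nabla_{v,\xi}g}).
\]
If $s\le T$, the first term is at least $1/(3T)$, which is impossible for small $c_1$. So $s>T$, and the last block of $\Phi(u,s)$ is $\kappa_T(u)$. As $\Omega(\theta+w,s,\xi)<1/400$, the minimizing $u$ is a witness with $a=1$.
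\end{proof}

\end{document}
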